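# Quantile of Means Revisited: An Elementary Proof of the Bonus-Free Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Value iteration can explore without bonuses by acting on a low quantile of an ensemble. Cassel and Rosenberg (2026) gave a variance-dependent regret bound for this method in finite-horizon Markov Decision Processes (MDPs). Their analysis uses Feige's inequality, two martingale tail bounds, a variance comparison lemma and two separate recursions. We give a short proof that uses one recursion and imports only textbook facts, such as the inequalities of Markov and Hölder. It yields the full theorem, with the same algorithm, parameters and numerical constants, and removes a logarithmic factor from the lower-order term.

## 1 Introduction

A reinforcement learning (RL) agent must try actions whose consequences it does not yet know. Most algorithms with optimal regret enforce this through confidence bonuses, whereas practical methods often rely on an ensemble of value estimates (Osband et al., 2016).

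Cassel and Rosenberg (2026) showed that an ensemble suffices in tabular MDPs. Their algorithm, VIBE, splits its data into batches and plans with a fixed quantile of the batch estimates. The leading term of its regret bound is minimax optimal up to logarithmic factors, and it shrinks when either the variances or the optimal loss are small.

The analysis has many more parts than the algorithm. Optimism rests on a substantial theorem of Feige (2006). The bias is controlled through two-sided estimates of every transition probability in every batch. The resulting recursion is solved once for the variance bound, and again, after a change of value function, for the small-loss bound. In this work we show that most of these parts can be removed.

**Contributions.**

1. **One recursion.** Under any policy, the loss paid so far plus the optimal loss-to-go is a nonnegative submartingale. Squaring it bounds exactly the variances that appear in the analysis. This replaces the variance comparison lemma, the law of total variance with its extension to random losses, and the second recursion.

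2. **One bias inequality.** We compare the estimate directly with $Q^\star$. Lower bounds on the empirical transitions are then unnecessary, and upper bounds are needed only in most batches. A single one-sided inequality replaces three conditions of the original good event and saves a logarithmic factor.

3. **One step for the counts.** An exact formula for the drift of $1/(N+1)$ replaces both the harmonic-sum lemma and the martingale tail bound applied to it.

4. **No appeal to Feige's theorem.** The algorithm needs only an i.i.d. case of that theorem, which we prove in about a dozen lines.

We retain the optimism argument of Cassel and Rosenberg, including the amplification of a constant-probability guarantee across batches. None of their lemmas is assumed.

### 1.1 Related work

**Ensemble methods.** Batch ensembles were introduced for bandits by Cassel et al. (2025). The quantile estimator, the algorithm and the theorem studied here are due to Cassel and Rosenberg (2026). Theirs is the only earlier analysis of VIBE that we know of. Appendix B discusses a numerical issue in it.

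**Variance-dependent regret in MDPs.** Recursions that lose a factor $1+O(1/H)$ per step go back to Azar et al. (2017), and the variance parameter follows Zanette and Brunskill (2019). Bounding sums of variances by telescoping second moments is an established technique (Zhang et al., 2021; Boone and Zhang, 2024; Lee and Oh, 2025). Our submartingale is a version of it for nonnegative losses. Like Lee and Oh (2025), we use a deviation bound that keeps the variance and the inverse count in separate terms (see also Beygelzimer et al., 2011). The union bound over sets of states is as in Weissman et al. (2003). Our treatment of the counts is a variant of the exponential supermartingale argument of Dann et al. (2017).

**Small deviations.** Feige's constant $1/13$ was improved by He et al. (2010) and Garnett (2020). The sharp constant $1/e$ was obtained by Fu et al. (2026) and Nie and Wei (2026). Milojević and Sudakov (2026) give a self-contained proof, which reduces to two-point distributions and then fixes the variables one at a time. We need only identical distributions and the constant $1/11$, which permits a shorter argument. It follows the older plan of excluding large values and then using a fourth moment, combined with a leave-one-out identity familiar from Stein's method (Goldstein and Reinert, 1997).

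## 2 The Quantile of Means (QoM) Estimator

The estimator divides its samples into $B$ disjoint batches. A batch holding $X_1,\dots,X_n$ reports $\sum_i X_i/(n+1)$, and the output is the $\alpha$-quantile of the reports. Throughout,
$$\alpha=1/65,\qquad r=\lceil \alpha B\rceil,$$
and $q_\alpha(z^b,\,b\in[B])$ is the $r$-th smallest of $z^1,\dots,z^B$. We use the following two lemmas, proved in Appendix A.

**Lemma 1 (One batch).** *Let $X_1,\dots,X_n$, $n\ge0$, be i.i.d. with mean $\mu$ and variance $\sigma^2<\infty$.*

1. *(Optimism) If $X_i\ge0$, then $\Pr\big(\sum_i X_i\le (n+1)\mu\big)\ge 1/11$.*
2. *(Deviation) If $\lambda,t>0$ and $\lambda(X_i-\mu)\le1/20$ almost surely, then*
$$\Pr\Big(\sum_i (X_i-\mu)>0.51\,\lambda n\sigma^2+t/\lambda\Big)\le e^{-t}.$$

**Lemma 2 (Many batches).** *Let $J$ count how many of $B$ independent events occur.*

1. *If each event has probability at least $1/11$, then $\Pr(J<r)\le e^{-B/26}$.*
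2. *If each event has probability at most $1/2300$, then $\Pr(J\ge r)\le e^{-B/26}$.*

## 3 Setting and Notation

**MDP.** There is a set $\mathcal S$ of $S$ states and a set $\mathcal A$ of $A$ actions. The agent plays $K$ episodes of $H$ steps, each starting at $s_1$. Taking action $a_h$ in state $s_h$ at step $h$ produces a loss $L_h$ with mean $\ell_h(s_h,a_h)$ and a next state $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. Both are drawn afresh from distributions that depend only on $(h,s_h,a_h)$. We write $P_hV(s,a)=\sum_{s'}P_h(s'\mid s,a)V(s')$.

**Assumption 3 (Bounded total loss).** *Under every policy, almost surely, all losses are nonnegative and $\sum_{h=1}^H L_h\le H$.*

**Policy and regret.** For a deterministic Markov policy $\pi$, let $\mathbb E_\pi$ denote expectation over one episode, and let $V_h^\pi(s)$ be the expected loss from step $h$ onward, starting at $s$. The optimal values satisfy
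$$V^\star_{H+1}=0,\qquad Q_h^\star=\ell_h+P_hV^\star_{h+1},\qquad V_h^\star(s)=\min_aQ^\star_h(s,a).$$
Without a subscript, $V^\star$ denotes the number $V_1^\star(s_1)$. If $\pi^k$ is played in episode $k$, then
$$\mathrm{regret}_K=\sum_{k=1}^K\Delta_k,\qquad \Delta_k=V_1^{\pi^k}(s_1)-V^\star\in[0,H].$$

**Additional notation.** We write $[m]=\{1,\dots,m\}$, and inequalities between functions are pointwise. Pairs $(h,s)$ that no policy can reach affect neither the data nor the regret, so we ignore them. For any other pair, apply Assumption 3 to a policy that reaches it, plays $a$, and continues optimally. This gives
$$0\le V_h^\star(s)\le Q_h^\star(s,a)\le H.\tag{1}$$

## 4 Algorithm and Main Result

For each triple $(h,s,a)$, VIBE stores the observed pairs $(L,s')$ in round-robin order: the $j$-th pair goes to the batch $b\equiv j \pmod B$. Let $N_h^k(s,a)$ be the number of visits before episode $k$, and let $\mathcal D_h^{k,b}(s,a)$ be the contents of batch $b$ at that time. Define
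$$\hat{\mathcal T}_h^{k,b}V(s,a)=\sum_{(L,s')\in\mathcal D_h^{k,b}(s,a)}\frac{L+V(s')}{|\mathcal D_h^{k,b}(s,a)|+1},\qquad \hat{\mathcal T}_h^{k}V(s,a)=q_\alpha\big(\hat{\mathcal T}_h^{k,b}V(s,a),\,b\in[B]\big).$$

**Algorithm 1 (VIBE; Cassel and Rosenberg, 2026).** In each episode $k=1,\dots,K$:

1. Set $\hat V^k_{H+1}=0$. For $h=H,\dots,1$, set $\hat V_h^k(s)=\min_a\hat{\mathcal T}_h^k\hat V^k_{h+1}(s,a)$ and let $\pi_h^k(s)$ be a minimizing action.
2. Play $\pi^k$ and store the observations.

**Main result.** Let
$$\sigma_h^2(s,a)=\mathrm{Var}\big(L_h+V^\star_{h+1}(s_{h+1})\mid s_h=s,\,a_h=a\big),\qquad \mathbb Q^\star=\sum_{h=1}^H\max_{s,a}\sigma_h^2(s,a).$$

**Theorem 4.** *Let $\delta\in(0,1)$ and $\kappa=\log(20HS^2AK/\delta)$. Run Algorithm 1 with $\alpha=1/65$ and $B=26\log(5SAHK/\delta)$, rounded in either direction. With probability at least $1-\delta$,*
$$\mathrm{regret}_K\le22\sqrt{\min\{\mathbb Q^\star,HV^\star\}\,HSAK\kappa^2}+\min\{1924\kappa,\,10^4\}\,H^3S^2A\kappa^2 .$$

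Bounding the last minimum by $1924\kappa$ gives exactly the theorem of Cassel and Rosenberg. The choice of $B$ enters our proof only through
$$e^{-B/26}\le\frac{\delta}{4SAHK}\qquad\text{and}\qquad B+1\le26\kappa.\tag{2}$$

## 5 Optimism from the Ensemble

We may generate the data in advance. For every triple $(h,s,a)$, draw an i.i.d. sequence of pairs $(L,s')$, and reveal its $j$-th element at the $j$-th visit. For a fixed $N\in\{0,\dots,K-1\}$, the first $N$ elements form $B$ independent batches of deterministic sizes. We call this collection of batches a *configuration*.

There are at most $SAHK$ configurations, and the algorithm's data at any triple and episode is one of them. By (2), a property that fails with probability at most $e^{-B/26}$ for each fixed configuration holds for all of them with probability at least $1-\delta/4$.

**Lemma 5 (Optimism).** *With probability at least $1-\delta/4$, we have $0\le\hat V_h^k\le V_h^\star$ for all $h$ and $k$.*

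**Proof.** At a triple $(h,s,a)$, the variables $L+V^\star_{h+1}(s')$ are nonnegative with mean $Q_h^\star(s,a)$. By the first parts of Lemmas 1 and 2, with probability at least $1-\delta/4$, every configuration has at least $r$ batches whose report is at most this mean. Thus $\hat{\mathcal T}_h^kV^\star_{h+1}\le Q^\star_h$ for all $h$ and $k$.

The operator $\hat{\mathcal T}_h^k$ is monotone and preserves nonnegativity. Hence $0\le \hat V^k_{h+1}\le V^\star_{h+1}$ implies $0\le\hat{\mathcal T}_h^k\hat V^k_{h+1}\le Q_h^\star$. Minimizing over actions proves the claim by backward induction from $h=H+1$. ∎

## 6 Regret Analysis

Fix the deterministic quantities
$$\mathbb V=\min\{\mathbb Q^\star,HV^\star\},\qquad G=26HSA\kappa^2,\qquad \eta=20H+\tfrac14\sqrt{\mathbb VK/G},$$
$$C=8\eta+201H^2S,\qquad\gamma=1+0.026/H .$$
Define the inverse counts, and their expected sum in episode $k$, by
$$\beta_h^k(s,a)=\frac{B+1}{N_h^k(s,a)+2},\qquad u_k=\mathbb E_{\pi^k}\sum_{h=1}^H\beta_h^k(s_h,a_h).$$
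Inside $\mathbb E_{\pi^k}$, the data from earlier episodes is held fixed. The good event $\mathcal E$ is that the following hold for all $h\in[H]$ and $k\in[K]$:
$$0\le\hat V_h^k\le V_h^\star,\tag{3}$$
$$Q_h^\star-\hat{\mathcal T}_h^kV\le\gamma P_h(V^\star_{h+1}-V)+\frac{0.51}{\eta}\sigma_h^2+C\beta_h^k\qquad\text{whenever }0\le V\le V^\star_{h+1},\tag{4}$$
$$\sum_{k=1}^Ku_k\le G.\tag{5}$$
Condition (4) is uniform in $V$, so it applies to the data-dependent function $\hat V^k_{h+1}$. The next two lemmas are proved in Sections 6.2 and 6.1, respectively.

**Lemma 6 (Good event).** $\Pr(\mathcal E)\ge1-\delta$.

**Lemma 7 (Bias).** *On $\mathcal E$, every episode satisfies $\Delta_k\le1.06\,(0.51\,\mathbb V/\eta+Cu_k)$.*

**Proof of Theorem 4.** On $\mathcal E$, sum Lemma 7 over $k$, apply (5), and substitute $\eta$ and $G$:
$$\begin{aligned}\mathrm{regret}_K&\le1.06\big(0.51\,\mathbb VK/\eta+8\eta G+201H^2SG\big)\\&\le1.06\big(4.04\sqrt{\mathbb VKG}+361H^2SG\big)\\&\le22\sqrt{\mathbb VHSAK\kappa^2}+10^4H^3S^2A\kappa^2.\end{aligned}$$
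If $K\ge10$, then $1924\kappa\ge1924\log200>10^4$, so this is the claimed bound. If $K<10$, the claim follows from $\mathrm{regret}_K\le HK$. ∎

### 6.1 Proof of Lemma 7 (Bias)

Fix $k$, and write $\pi=\pi^k$ and $W_h=V_h^\pi-\hat V_h^k$. Evaluate all state-action functions at $(s,\pi_h(s))$. The Bellman equations and (4), which applies because of (3), give
$$\begin{aligned}W_h(s)&=P_h(V^\pi_{h+1}-V^\star_{h+1})+\big(Q_h^\star-\hat{\mathcal T}_h^k\hat V^k_{h+1}\big)\\&\le\gamma P_hW_{h+1}+\frac{0.51}{\eta}\sigma_h^2+C\beta_h^k .\end{aligned}$$
Here we also used $V^\pi_{h+1}\ge V^\star_{h+1}$ and $\gamma\ge1$. By (3), $\Delta_k\le W_1(s_1)$. Since $W_{H+1}=0$ and $\gamma^H\le e^{0.026}<1.03$, unrolling gives
$$\Delta_k\le1.03\Big(\frac{0.51}{\eta}\,\mathbb E_\pi\sum_h\sigma_h^2(s_h,a_h)+Cu_k\Big).\tag{6}$$

To bound the variances, let $M_h=\sum_{j<h}L_j+V_h^\star(s_h)$. Given the episode up to $(s_h,a_h)$, the variable $M_{h+1}$ has variance $\sigma_h^2(s_h,a_h)$ and mean $\sum_{j<h}L_j+Q_h^\star(s_h,a_h)\ge M_h\ge0$. Therefore $\mathbb E_\pi M_{h+1}^2\ge\mathbb E_\pi M_h^2+\mathbb E_\pi\sigma_h^2(s_h,a_h)$. Summing over $h$ and using $M_{H+1}=\sum_hL_h\in[0,H]$, we get
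$$\mathbb E_\pi\sum_h\sigma_h^2(s_h,a_h)\le\mathbb E_\pi M_{H+1}^2\le HV_1^\pi(s_1)=HV^\star+H\Delta_k .$$
The left side is also at most $\mathbb Q^\star$, so it is at most $\mathbb V+H\Delta_k$.

Substitute this into (6). Since $\eta\ge20H$, the coefficient of $\Delta_k$ on the right is below $0.027$. Rearranging and using $1.03/0.973<1.06$ proves the lemma. ∎

### 6.2 Proof of Lemma 6 (Good Event)

By Lemma 5, (3) fails with probability at most $\delta/4$. We show that (4) and (5) fail with probability at most $\delta/4$ and $\delta/10$, respectively.

**Condition (4).** Fix a configuration with $N$ samples at $(h,s,a)$, and suppress the argument $(s,a)$. Call a batch $(L_i,s_i')_{i\in[n]}$ *accurate* if
$$\sum_i\big(Q_h^\star-L_i-V^\star_{h+1}(s_i')\big)\le\frac{0.51}{\eta}n\sigma_h^2+8\eta,\tag{7}$$
$$\sum_i\mathbf 1\{s_i'\in U\}\le\gamma nP_h(U)+200HS\qquad\text{for all }U\subseteq\mathcal S.\tag{8}$$
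Both are instances of Lemma 1(2):

- For (7), take $X_i=-L_i-V^\star_{h+1}(s_i')$, $\lambda=1/\eta$ and $t=8$. The hypothesis holds because $X_i-\mu\le Q_h^\star\le H\le\eta/20$.
- For each $U$ in (8), take $X_i=\mathbf 1\{s_i'\in U\}$, $\lambda=1/(20H)$ and $t=10S$. The variance is at most $P_h(U)$.

A batch is therefore inaccurate with probability at most $e^{-8}+2^Se^{-10S}\le e^{-8}+2e^{-10}<1/2300$. By Lemma 2(2), with probability at least $1-\delta/4$, every configuration has fewer than $r$ inaccurate batches.

On this event, take any $k,h,s,a$ and any $0\le V\le V^\star_{h+1}$. Among the $r$ batches with the smallest values of $\hat{\mathcal T}_h^{k,b}V$, at least one is accurate. Fix such a batch $b$, of size $n$. It satisfies $\hat{\mathcal T}_h^{k,b}V\le\hat{\mathcal T}_h^kV$.

By (1), the function $f=V^\star_{h+1}-V$ takes values in $[0,H]$. Integrating (8) for $U=\{f>y\}$ over $y\in[0,H]$ gives
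$$\sum_if(s_i')\le\gamma nP_hf+200H^2S.$$
Adding this inequality, (7) and $Q_h^\star\le H$ yields
$$(n+1)\big(Q_h^\star-\hat{\mathcal T}_h^{k,b}V\big)\le n\Big(\gamma P_hf+\frac{0.51}{\eta}\sigma_h^2\Big)+C.$$
The round-robin order ensures $B(n+1)\ge N_h^k+1$, so $(B+1)(n+1)\ge N_h^k+2$, that is, $1/(n+1)\le\beta_h^k$. Dividing the last display by $n+1$ proves (4).

**Condition (5).** Fix $(h,s,a)$ and write $N_k=N_h^k(s,a)$. Let $p_k$ be the probability of visiting this triple in episode $k$, given the history $\mathcal F_k$ up to the choice of $\pi^k$. Then
$$\mathbb E\Big[\frac1{N_{k+1}+1}\,\Big|\,\mathcal F_k\Big]=\frac1{N_k+1}\Big(1-\frac{p_k}{N_k+2}\Big)\le\frac{e^{-p_k/(N_k+2)}}{N_k+1}.$$
Set $\Lambda_k=\sum_{j<k}p_j/(N_j+2)$. The display says that $e^{\Lambda_k}/(N_k+1)$ is a supermartingale, and its initial value is $1$. As $N_{K+1}\le K$, we get $\mathbb Ee^{\Lambda_{K+1}}\le K+1$, and hence
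$$\Pr(\Lambda_{K+1}>\kappa)\le(K+1)e^{-\kappa}\le\frac{\delta}{10HSA}.$$
The quantity $\sum_ku_k$ is the sum of $(B+1)\Lambda_{K+1}$ over all triples. By a union bound and (2), it is at most $(B+1)HSA\kappa\le G$ with probability at least $1-\delta/10$. ∎

## References

- M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.
- A. Beygelzimer, J. Langford, L. Li, L. Reyzin and R. Schapire. Contextual bandit algorithms with supervised learning guarantees. *AISTATS*, 2011.
- V. Boone and Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. arXiv:2406.01234, 2024.
- A. Cassel, O. Levy and Y. Mansour. Batch ensemble for variance dependent regret in stochastic bandits. *AAAI*, 2025.
- A. Cassel and A. Rosenberg. Quantile of Means: A bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107, 2026.
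- C. Dann, T. Lattimore and E. Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. *NeurIPS*, 2017.
- U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.* 35(4), 2006.
- W. Fu, Y. Han, G. Wang, J. Yan, P. Zhang and Z. Zhou. Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980, 2026.
- B. Garnett. Small deviations of sums of independent random variables. *J. Combin. Theory Ser. A* 169, 2020.
- L. Goldstein and G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* 7(4), 1997.
- S. He, J. Zhang and S. Zhang. Bounding probability of small deviation: A fourth moment approach. *Math. Oper. Res.* 35(1), 2010.
- H. Lee and M. Oh. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*, 2025.
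- A. Milojević and B. Sudakov. Perfect matchings in hypergraphs and Feige's inequality. arXiv:2610.10380, 2026.
- Z. Nie and J. Wei. On Feige's conjecture. arXiv:2607.24528, 2026.
- I. Osband, C. Blundell, A. Pritzel and B. Van Roy. Deep exploration via bootstrapped DQN. *NeurIPS*, 2016.
- T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú and M. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs technical report, 2003.
- A. Zanette and E. Brunskill. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. *ICML*, 2019.
- Z. Zhang, X. Ji and S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.

## A Additional Proofs

### A.1 Proof of Lemma 1 (One Batch)

**Optimism.** We first show that i.i.d. variables $Y_i\in[0,R]$ with mean $\nu$ satisfy
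$$p:=\Pr\Big(\sum_{i=1}^nY_i\le n\nu+R\Big)\ge\frac14.\tag{9}$$
The case $R=0$ is trivial, so rescale to $R=1$. Put $\xi_i=\nu-Y_i$, $Z=\sum_i\xi_i$ and $v=\mathbb EZ^2$, so that $p=\Pr(Z\ge-1)$. The positive and negative parts $Z_+$ and $Z_-$ have the same mean $m=\mathbb E|Z|/2$. If $v\le1$, Markov's inequality gives $1-p\le m\le1/2$.

Suppose that $v>1$. Independence and $|\xi_i|\le1$ give $\mathbb EZ^4\le3v^2+v\le4v^2$. Hölder's inequality $v^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4$ then gives $m^2\ge v/16$.

Let $Z^{(i)}=Z-\xi_i$, which is independent of $\xi_i$. If $Z^{(i)}\le-\nu$, then $Z_+=Z^{(i)}_+=0$. If $Z^{(i)}>-\nu$, then $Z\ge-1$. Since $\mathbb E\xi_i=0$ and $|Z_+-Z_+^{(i)}|\le|\xi_i|$,
$$\mathbb EZ_+^2=\sum_i\mathbb E\big[\xi_i\,(Z_+-Z_+^{(i)})\big]\le\sum_i\mathbb E[\xi_i^2]\,\Pr(Z^{(i)}>-\nu)\le vp .$$
By Cauchy–Schwarz, $v/16\le m^2\le\Pr(Z>0)\,\mathbb EZ_+^2\le vp^2$. This proves (9).

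Now consider nonnegative $X_i$, with $n\ge1$ since $n=0$ is trivial. Write $X_i=g(\omega_i)$, where $g$ is the nondecreasing quantile function and the $\omega_i$ are independent and uniform on $(0,1)$. Put $\rho=n/(n+1)$ and $R=g(\rho)$. The event that all $\omega_i\le\rho$ has probability $\rho^n\ge1/e$. Given this event, the $X_i$ are i.i.d. in $[0,R]$, with some mean $\nu$.

Since $g\ge R$ on $(\rho,1)$, we have $\mu\ge\rho\nu+(1-\rho)R$, that is, $(n+1)\mu\ge n\nu+R$. By (9), the required probability is at least $1/(4e)>1/11$.

**Deviation.** The function $(e^z-1-z)/z^2=\int_0^1(1-y)e^{yz}\,dy$ is increasing, and is below $0.51$ at $z=1/20$. Hence
$$\mathbb Ee^{\lambda(X_i-\mu)}\le1+0.51\lambda^2\sigma^2\le e^{0.51\lambda^2\sigma^2}.$$
Multiply over $i$ and apply Markov's inequality. ∎

### A.2 Proof of Lemma 2 (Many Batches)

For the first part, $J<r$ implies $J<B/65$, so Markov's inequality gives
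$$\Pr(J<r)\le e^{B/65}\,\mathbb Ee^{-J}\le\exp\Big(\frac B{65}-\frac{(1-1/e)B}{11}\Big)\le e^{-B/26}.$$
For the second part, a union bound over sets of $r$ events, together with $\binom Br\le(eB/r)^r$ and $r\ge B/65$, gives
$$\Pr(J\ge r)\le\binom Br2300^{-r}\le\Big(\frac{65e}{2300}\Big)^r\le e^{-5r/2}\le e^{-B/26}.\qquad∎$$

## B A Note on the Original Constants

Lemma 1 of Cassel and Rosenberg (2026) bounds the downward error of QoM on $n$ samples in $[0,R]$ by $1.7\sqrt{\sigma^2B/n}+9RB/n$, with high probability. The coefficient $1.7$ is too small. For fixed $B$ and $n\to\infty$, the error divided by $\sqrt{\sigma^2B/n}$ converges in distribution to the $r$-th smallest of $B$ independent standard normal variables. For large $B$, this concentrates near the normal $1/65$-quantile, which is about $-2.16$.

The cause is a factor $\log(1/\delta)$ missing under the square root in their optimized form of Freedman's inequality. It affects only numerical constants. Our proof does not use that lemma, and it confirms that their main theorem holds with the constants they stated.
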